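# Limits of the higher Nishimori identity in quantum codes: From noncommuting measurements to non-Abelian fluxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher Nishimori identity equates the learnability of an observable from a measurement record with a correlator of the unmeasured deformed state. In its known forms, the deformation and the measured operators all commute. We determine how far it extends in two settings.

For qubit CSS codes, we classify the single qubit protocols that, applied to every qubit, satisfy the identity for the electric, magnetic and dyonic logical operators of every code. They include noncommuting weak measurements. For any fixed CSS code with a logical qubit, deformed by $(1+t_xX+t_zZ)^{1/2}$ with $t_x,t_z\ge0$, some measurement satisfies the identity if and only if $t_x+t_z\le1$. This remains true when joint measurements of all qubits are allowed. For the classified protocols, the learnability hierarchy of Ebisu and Honda holds among electric operators and among magnetic operators, but is reversed between the two types.

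For finite group quantum doubles, we consider weak protocols that satisfy the identity for multiflux observables on all planar graphs, with any set of edges left unmeasured. Such a protocol can couple to every Abelian flux, but its gauge invariant coupling to each non-Abelian flux must vanish.

## 1 Introduction

A topological code hides its information from any single local probe [1, 2], but many weak measurements taken together can reveal it. For deformed toric codes, this inference problem has sharp learning transitions [3, 4]. Exact results are available on the *higher Nishimori line*, where the measurement strength matches the deformation [5–7]. There the mean squared posterior expectation $Q$ of an observable equals its clean correlator $C$.

Ebisu and Honda [8] proved this identity for one Pauli sector of a general Calderbank–Shor–Steane (CSS) code and for the electric charges of finite group quantum doubles. For CSS codes they deduced the hierarchy $Q_{v+w}\ge Q_vQ_w$. They asked what survives under more general measurement protocols, and whether magnetic and dyonic observables can be included. The difficulty is that the earlier derivations use a common eigenbasis of the deformation and the measured operators. No such basis exists when charges and fluxes are probed together.

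In this work we construct a noncommuting extension and prove that it cannot be enlarged.

1. A single qubit protocol satisfies $Q=C$ on all CSS codes exactly when it has the form (6) below. The second moment identity alone thus forces the whole family of Nishimori identities (Theorem 1).
2. On each CSS code with a logical qubit, the deformation $(1+t_xX+t_zZ)^{1/2}$ with $t_x,t_z\ge0$ can be matched by a measurement exactly when $t_x+t_z\le1$ (Theorem 2). For the toric code, this boundary is the four-state Potts line.
3. For the protocols (6), the hierarchy holds within the electric and magnetic sectors and is reversed between them (Theorem 3). Two commuting strings can be learnable at every system size while their product has learnability zero.
4. In a quantum double, a weak protocol that obeys the identity for multiflux observables on all partially measured planar graphs has no gauge invariant coupling to non-Abelian fluxes (Theorem 4). This contrasts with the result of [8] for non-Abelian charges.

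Several ingredients come from earlier work. Gauge averaging is due to Nishimori [9], and its use in learning problems to [5, 6]. Ref. [6] also gives a general criterion for the enlarged replica symmetry of classical measurement protocols. Our noncommuting version rests on the structure that makes the Wigner function of CSS states nonnegative [10]. Reichardt [11] proved the equality case of (10) at $t_x=t_z=1/2$, for codes with one logical qubit and transversal logical operators. We also use his recursion for the Steane code. The Ashkin–Teller description of the doubly deformed toric code is due to Zhu and Zhang [12], and the correlation inequalities are classical [13, 14]. To our knowledge, the noncommuting identity and the three converse results are new.

Sec. 2 formulates the learning problem, and Sec. 3 derives the identities, their boundary and the hierarchy. Sec. 4 treats examples, Sec. 5 treats quantum doubles, and Sec. 6 lists open questions. The two longer proofs are in the appendices.

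## 2 From deformed codes to inference problems

### 2.1 Wavefunction deformation and measurement

A *protocol* on one site consists of an invertible filter $D$, which deforms the state, followed by a measurement with operators $M_m\ge0$ and $\int M_m\,dm=1$. Our quantities depend only on

$$E_m=D^\dagger M_mD,\qquad F=D^\dagger D=\int E_m\,dm. \tag{1}$$

We call the $E_m$ *effects*. Every decomposition of an invertible $F$ into positive operators arises in this way: take $D=F^{1/2}$ and $M_m=F^{-1/2}E_mF^{-1/2}$. A protocol is *weak* if almost every effect is invertible, so that no outcome excludes a state. Gaussian measurements of finite strength are weak.

For a qubit, normalize $\operatorname{Tr}F=2$ and label the outcomes by Bloch vectors:

$$E_m\,dm=(1+n_xX+n_yY+n_zZ)\,\mu(d\mathbf n). \tag{2}$$

Here $\mu$ is a probability measure on the unit ball. Its mean $\mathbf t$ is the Bloch vector of $F$, and $|\mathbf t|<1$. We write $\mathbb E$ for the average over independent samples of $\mu$, one for each site.

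### 2.2 Learning correlators

A CSS code on $N$ qubits is specified by orthogonal subspaces $S_X,S_Z\subseteq\mathbb F_2^N$. Let $S=S_X\times S_Z$, let $\Pi$ be the code projector, and let $k$ be the number of logical qubits. The logical operators are

$$O_v=X^aZ^b,\qquad v=(a,b)\in S_Z^\perp\times S_X^\perp .$$

They are *electric* if $a=0$, *magnetic* if $b=0$, and *dyonic* otherwise. They are Hermitian when $a\cdot b=0$.

Apply the protocol to every qubit of the maximally mixed code state, and put $E_{\mathbf m}=\bigotimes_jE_{m_j}$, with each factor normalized as in (2). Define

$$\mathcal Z_v=\frac{\operatorname{Tr}(\Pi O_vE_{\mathbf m})}{\operatorname{Tr}\Pi},\qquad \langle O_v\rangle_{\mathbf m}=\frac{\mathcal Z_v}{\mathcal Z_0}. \tag{3}$$

For Hermitian $O_v$, this is the posterior mean of the encoded eigenvalue. We have $|\mathcal Z_v|\le\mathcal Z_0$, and we set all ratios to zero when $\mathcal Z_0=0$. Expanding $\Pi$ in stabilizers gives

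$$\mathcal Z_v=\sum_{w\in v+S}\prod_{j=1}^Nn_j(w_j), \tag{4}$$

where $n(0,0)=1$, $n(1,0)=n_x$, $n(0,1)=n_z$ and $n(1,1)=-in_y$.

The Born law of the record is proportional to $\mathcal Z_0\,\mu^{\otimes N}$, and an overline denotes its average. The learning and clean correlators are

$$Q_v=\overline{|\langle O_v\rangle_{\mathbf m}|^2}=\frac{\mathbb E\big[|\mathcal Z_v|^2/\mathcal Z_0\big]}{\mathbb E\mathcal Z_0},\qquad C_v=\overline{\langle O_v\rangle_{\mathbf m}}=\frac{\mathbb E\mathcal Z_v}{\mathbb E\mathcal Z_0}. \tag{5}$$

The clean correlator depends on the protocol only through $F$. We call the protocol *matched* on the code if $Q_v=C_v$ for every Hermitian $O_v$.

Open strings are included by deleting the stabilizers that anticommute with them. For an electric string and effects diagonal in $Z$, this deletion does not change (4). We then recover the correlators of [8].

## 3 Higher Nishimori identities

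### 3.1 Noncommuting higher Nishimori condition

Let $\nu$ be a probability measure on the square $\{n_y=0,\ |n_x|+|n_z|\le1\}$. Assume that it is invariant under $n_x\to-n_x$ and under $n_z\to-n_z$. Consider the protocol

$$\boxed{\ \mu(d\mathbf n)=(1+n_x+n_z)\,\nu(d\mathbf n).\ } \tag{6}$$

Its deformation has $t_x=\int n_x^2\,d\nu$, $t_y=0$ and $t_z=\int n_z^2\,d\nu$. The square consists of the real states whose Wigner function $\frac14(1\pm n_x\pm n_z)$ is nonnegative [10].

The Gaussian protocol of [8] is a special case. There $D=e^{KZ/2}$ and $M_m\propto e^{-K(m-Z)^2/2}$. With $y=K(1+m)$ and $n_z=\tanh y$, its effects are

$$E_m\,dm\propto e^{-y^2/2K}\cosh^2y\;(1+n_z)(1+n_zZ)\,dy .$$

In general, however, the effects in (6) do not commute.

To derive the identities, take $\gamma\in\mathbb F_2^{2N}$ orthogonal to $S$ in the ordinary dot product. The sign change $n_j(w_j)\to(-1)^{\gamma_j\cdot w_j}n_j(w_j)$ preserves $\nu^{\otimes N}$ and multiplies $\mathcal Z_v$ by $(-1)^{\gamma\cdot v}$. We say that a bounded function $\Phi$ has charge $q$ if it is multiplied by $(-1)^{\gamma\cdot q}$ for all such $\gamma$.

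The density of $\mu^{\otimes N}$ with respect to $\nu^{\otimes N}$ is $\sum_{w\in\mathbb F_2^{2N}}\prod_jn_j(w_j)$. Multiply it by $\Phi$ and average over $\gamma$. Only the terms with $w\in q+S$ survive, so

$$\mathbb E\Phi=\mathbb E_\nu[\Phi\,\mathcal Z_q].$$

Now take $\Phi=\mathcal Z_0\prod_i\langle O_{v_i}\rangle_{\mathbf m}$, which has charge $q=\sum_iv_i$. The function $\Phi\langle O_q\rangle_{\mathbf m}$ has charge zero, so its mean is also $\mathbb E_\nu[\Phi\mathcal Z_q]$. Hence

$$\boxed{\ \overline{\prod_i\langle O_{v_i}\rangle_{\mathbf m}}=\overline{\Big[\prod_i\langle O_{v_i}\rangle_{\mathbf m}\Big]\langle O_q\rangle_{\mathbf m}},\qquad q=\sum_iv_i.\ } \tag{7}$$

All $\mathcal Z_v$ are real here, so a single factor gives $Q_v=C_v$. Appendix A shows that there are no other solutions, which completes the following result.

> **Theorem 1 (Classification).** A single qubit protocol, applied to every qubit, is matched on all CSS codes if and only if it has the form (6). It then satisfies all the identities (7).

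The converse assumes no symmetry of the protocol, no form for its noise, and no weakness.

### 3.2 Exact boundary of the higher Nishimori manifold

We now fix the code and the deformation

$$F=1+t_xX+t_zZ,\qquad t_x,t_z\ge0,\qquad t_x^2+t_z^2<1, \tag{8}$$

and ask whether any measurement matches it. The case $\mathbf t=0$ is matched by the trivial measurement.

Suppose that $0<\theta^2:=t_x+t_z\le1$. Let $\nu$ give total mass $t_x/\theta^2$ to the points $(n_x,n_z)=(\pm\theta,0)$ and total mass $t_z/\theta^2$ to $(0,\pm\theta)$. Then (6) is a matched protocol with deformation (8). It is weak when $\theta<1$.

For the converse, allow an arbitrary joint measurement of the $N$ qubits. Its effects decompose $F^{\otimes N}$, and (3) and the Born averages in (5) keep their meaning. The operator $\rho_{\mathbf m}=\Pi E_{\mathbf m}\Pi/\operatorname{Tr}(\Pi E_{\mathbf m})$ is a state on the code space. The $4^k$ logical operators modulo $S$ form an orthogonal operator basis there. Therefore

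$$\sum_vQ_v=2^k\,\overline{\operatorname{Tr}\rho_{\mathbf m}^2}\le2^k. \tag{9}$$

We claim that, for $k\ge1$,

$$\sum_vC_v\ \begin{cases}=2^k,&t_x+t_z=1,\\ >2^k,&t_x+t_z>1.\end{cases} \tag{10}$$

Write $F(u,u')=\langle u|F^{\otimes N}|u'\rangle$ in the $Z$ basis. This matrix is symmetric, and

$$\mathbb E\mathcal Z_{a,b}=c\sum_{u\in S_Z^\perp}\sum_{s\in S_X}(-1)^{b\cdot u}F(u,u+a+s) \tag{11}$$

with a constant $c>0$. The sum over $b\in S_X^\perp/S_Z$ gives a factor $2^k$ and forces $u\in S_X$. The sum over $a$ then lets the second argument range over $S_Z^\perp$. Exchanging the two arguments, we obtain

$$2^{-k}\sum_v\mathbb E\mathcal Z_v-\mathbb E\mathcal Z_0=c\sum_{u\in S_Z^\perp}\sum_{s\in S_X}\big[F(u,s)-F(u,u+s)\big].$$

On one qubit, $F(u,u')=\varphi(u,0)+(-1)^{u'}\varphi(u,1)$, where

$$\begin{pmatrix}\varphi(0,0)&\varphi(0,1)\\ \varphi(1,0)&\varphi(1,1)\end{pmatrix}=\frac12\begin{pmatrix}1+t_x+t_z&1-t_x+t_z\\ 1+t_x-t_z&t_x+t_z-1\end{pmatrix}.$$

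Expanding the product over qubits and summing over $s$ turns the difference into

$$c\,|S_X|\sum_{u\in S_Z^\perp}\sum_{b\in S_X^\perp}\big[1-(-1)^{b\cdot u}\big]\prod_j\varphi(u_j,b_j).$$

Only pairs with $b\cdot u=1$ contribute, and each contains a factor $\varphi(1,1)$. The sum therefore vanishes when $t_x+t_z=1$. When $t_x+t_z>1$, all entries of $\varphi$ are positive, and a pair with $b\cdot u=1$ exists because $k\ge1$. This proves (10).

If $a\cdot b=1$, every term of (4) contains a factor $n_y$. Since $t_y=0$, we then have $C_{a,b}=0$. Thus only Hermitian operators contribute to (10), and comparison with (9) gives the following.

> **Theorem 2 (Exact boundary).** Fix any qubit CSS code with $k\ge1$ and the deformation (8). A matched measurement exists if and only if
> $$\boxed{\ t_x+t_z\le1.\ }$$
> Single qubit measurements suffice, and they can be chosen weak when $t_x+t_z<1$. When $t_x+t_z>1$, no joint measurement of all qubits is matched.

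This region contains every deformation (8) that preserves a quantum memory, in the following sense. Suppose that $C_v\to0$ for all $v\notin S$ along a family of codes with fixed $k\ge1$. Then (10) forces $t_x+t_z<1$. The corresponding matched weak measurements have $Q_v\to0$ for the same $v$.

### 3.3 Exact hierarchy and its reversal

For a protocol (6) we have $Q_v=C_v$, so it suffices to study (11). Choose bases of $S_Z^\perp$ and $S_X$. Then $\sigma_j=(-1)^{u_j}$ and $\tau_j=(-1)^{s_j}$ are monomials in unconstrained Ising spins. For $t_x>0$,

$$F(u,u+s)\propto\exp\sum_j\big(J\sigma_j+J\sigma_j\tau_j+U\tau_j\big),\qquad e^{4J}=\frac{1+t_z}{1-t_z},\quad e^{4U}=\frac{1-t_z^2}{t_x^2}. \tag{12}$$

Both couplings are nonnegative by (8). We use two standard facts about Ising models with nonnegative multispin couplings $J_B$ [13, 14]:

- The second Griffiths inequality states that $\langle\sigma_A\sigma_{A'}\rangle_J\ge\langle\sigma_A\rangle_J\langle\sigma_{A'}\rangle_J$.
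- The comparison inequality states that $|\langle\sigma_A\rangle_{J'}|\le\langle\sigma_A\rangle_J$ whenever $|J'_B|\le J_B$ for all $B$.

The electric correlator is $C_{0,b}=\langle\prod_j\sigma_j^{b_j}\rangle$, so the first fact gives the electric hierarchy. Exchanging $X$ and $Z$ gives the magnetic one.

A magnetic insertion $a$ replaces $\tau_j$ by $(-1)^{a_j}\tau_j$ in (12), which changes the signs of some couplings. Hence

$$C_{a,b}=C_{a,0}\,\Big\langle\prod_j\sigma_j^{b_j}\Big\rangle_{J'},$$

where $J'$ denotes the modified couplings and $C_{a,0}\ge0$. The second fact bounds the last factor by $C_{0,b}$. The case $t_x=0$ follows by continuity.

> **Theorem 3 (Hierarchy and reversal).** For every protocol (6) and every qubit CSS code,
> $$Q_{0,b+b'}\ge Q_{0,b}\,Q_{0,b'},\qquad Q_{a+a',0}\ge Q_{a,0}\,Q_{a',0},$$
> whereas
> $$\boxed{\ Q_{a,b}\le Q_{a,0}\,Q_{0,b}.\ } \tag{13}$$

Long range learnability of a dyon therefore implies that of both its constituents. If the three correlators in (13) decay as power laws, their scaling dimensions obey $x_{em}\ge x_e+x_m$. This is opposite to the bound in [8].

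## 4 Examples of CSS codes

### 4.1 Toric and surface codes

For the toric code, (12) is the isotropic Ashkin–Teller model, up to boundary conditions [12]. The condition $t_x+t_z\le1$ is equivalent to $U\ge J$. The higher Nishimori manifold thus ends on the four-state Potts line $U=J$, which contains the self-dual critical point $t_x=t_z=1/2$.

At this point, the protocol of Sec. 3.2 has the two effects $|+\rangle\langle+|$ and $|0\rangle\langle0|$. With $D=F^{1/2}$, it is the projective measurement of $(X-Z)/\sqrt2$.

Consider a square planar surface code of any distance. It has $k=1$ and is symmetric under $X\leftrightarrow Z$ up to a permutation of the qubits. Equation (10) gives

$$Q_{\bar X}=Q_{\bar Z}=\tfrac12,\qquad Q_{\bar X\bar Z}=0 .$$

For two independent copies, the strings $\bar X_1\bar X_2$ and $\bar Z_1\bar Z_2$ commute. Each has $Q=1/4$ at every distance, while their product has $Q=0$. Closure of learnability under products thus fails even for commuting operators under an exactly matched protocol.

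### 4.2 Concatenated Steane code

The obstruction in Theorem 2 can persist in the limit of large codes. Set $t_x=t_z=t$. The Steane code projects $F^{\otimes7}$ to a logical operator of the same form, with parameter [11]

$$t'=\frac{t^3(7+8t^4)}{1+14t^4},\qquad t'-t=\frac{t(4t^2-1)(1-2t^2)(1-t^2)}{1+14t^4}.$$

Positivity gives $t'\le1/\sqrt2$. For $1/2<t<1/\sqrt2$, the iterates therefore increase to $1/\sqrt2$. Under concatenation we obtain $C_{\bar X}+C_{\bar Z}\to\sqrt2$, while (9) gives $Q_{\bar X}+Q_{\bar Z}\le1$ for every measurement. For this family the identity fails even asymptotically, for every such $t$.

## 5 Learning problem for fluxes in finite group quantum doubles

### 5.1 Flux observables and weak measurements

Let $G$ be a finite group with center $Z(G)$. Consider a finite connected oriented planar graph, with parallel edges allowed. As in [8], $|\Psi_0\rangle$ is the uniform superposition of the configurations $u_{ij}=g_ig_j^{-1}$, and $L_h|u\rangle=|hu\rangle$ on an edge.

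We apply one protocol to an arbitrary subset of the edges and leave the others untouched. Choose untouched edges $(o,v_1),\dots,(o,v_r)$ leaving a common vertex $o$. The multiflux observable

$$O_{\mathbf x}=L_{x_1}\otimes\cdots\otimes L_{x_r},\qquad x_i\in G,$$

acts on these edges and creates fluxes in the adjacent faces. Let $\langle O_{\mathbf x}\rangle_{\mathbf m}$ be its expectation in the deformed and measured state. We call the protocol *flux matched* if

$$\overline{|\langle O_{\mathbf x}\rangle_{\mathbf m}|^2}=\overline{\langle O_{\mathbf x}\rangle_{\mathbf m}} \tag{14}$$

for all these choices. The electric identity of [8] likewise holds on every connected graph, with any set of edges measured.

The gauge invariant coupling of an effect $E$ to the flux with conjugacy class $[g]$ is

$$n(g)=\frac1{|[g]|}\sum_{h\in[g]}\frac{\operatorname{Tr}(EL_h^\dagger)}{\operatorname{Tr}E}. \tag{15}$$

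Indeed, averaging $E$ over conjugation by left and right multiplications gives $\frac{\operatorname{Tr}E}{|G|}\sum_gn(g)L_g$. Thus $n$ is a positive semidefinite class function, with $n(1)=1$ and $n(g^{-1})=n(g)^*$. For a weak protocol it is strictly positive definite, so $|n(g)|<1$ for $g\ne1$. Let $\mu$ be the law of $n$ under $\operatorname{Tr}E_m\,dm/\operatorname{Tr}F$.

Suppose first that the effects are gauge invariant, and normalize them as $E_e=\sum_gn_e(g)L_g$. Untouched edges have $n_e=\delta_1$. Label the ket and bra by vertex variables $g_i$ and $g_i'$ with $g_o=g'_o=1$, and put $k_i=(g_i')^{-1}g_i$. Then $u'_{ij}u_{ij}^{-1}=g_i'(k_jk_i^{-1})(g_i')^{-1}$, so

$$\mathcal Z_{\mathbf x}:=\langle\Psi_0|E_{\mathbf m}O_{\mathbf x}|\Psi_0\rangle=\sum_{k:\ k_o=1,\ k_{v_i}=x_i}\ \prod_{e=(i,j)}n_e(k_jk_i^{-1}). \tag{16}$$

The product omits the edges carrying $O_{\mathbf x}$. Since $O_{\mathbf x}$ is unitary and commutes with $E_{\mathbf m}\ge0$, we have $|\mathcal Z_{\mathbf x}|\le\mathcal Z_{\mathbf 1}$. The identity (14) becomes

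$$\mathbb E\big[|\mathcal Z_{\mathbf x}|^2/\mathcal Z_{\mathbf 1}\big]=\mathbb E\mathcal Z_{\mathbf x}. \tag{17}$$

### 5.2 Which fluxes admit the identity

Abelian fluxes, which are labeled by $A=Z(G)$, can be treated as in Sec. 3.1. Fix $0<\theta<1$. Let $\nu$ be the law of $n=(1-\theta)\delta_1+\theta\chi$, where $\chi$ is a uniformly random character of $A$, extended by zero. Set $\mu=\big(\sum_zn(z)\big)\nu$. This defines a weak protocol with $\mathbb En(z)=\theta^2$ for all $z\in A\setminus\{1\}$.

The configurations $k$ with all $k_jk_i^{-1}\in A$ form a group. Since $A$ is central, the map $k\mapsto(k_jk_i^{-1})_e$ is a homomorphism on this group. Hence $\mathcal Z_{\mathbf 1}$ is a sum over a subgroup of edge patterns, and $\mathcal Z_{\mathbf x}$ is either zero or a sum over one of its cosets. Averaging over the characters trivial on that subgroup shows that both sides of (17) equal $\mathbb E_\nu|\mathcal Z_{\mathbf x}|^2$.

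For a non-Abelian flux, the different elements of its conjugacy class share the same random weight. Their contributions then add coherently in second moments. Appendix B shows that a weak protocol cannot compensate for this excess.

> **Theorem 4 (Non-Abelian fluxes).** Let $G$ be any finite group. If a weak single edge protocol is flux matched, then almost surely
> $$\boxed{\ n(g)=0\quad\text{for all }g\notin Z(G).\ }$$
> Conversely, there is a weak flux matched protocol with $\mathbb En(z)>0$ for every $z\in Z(G)$.

The first statement does not assume that the effects are Gaussian or gauge invariant, or that they commute.

Weakness cannot be dropped. Let $n$ be the indicator of a random normal subgroup that is trivial with positive probability. The allowed configurations $k$ form a group, and (16) counts a fiber of its projection onto the marked vertices. Thus $\langle O_{\mathbf x}\rangle_{\mathbf m}\in\{0,1\}$ and (14) holds. This example also shows that the obstruction does not come from a missing quantum dimension in (14).

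### 5.3 Examples

The center of $S_3$ is trivial. The effects of a weak, gauge invariant, flux matched protocol for $D(S_3)$ are therefore multiples of the identity.

For $D_4=\langle r,s\rangle$, the center is $\{1,r^2\}$, and such effects are combinations of $1$ and $L_{r^2}$. In both models, the non-Abelian electric charge does admit a matched Gaussian measurement [8].

## 6 Outlook

For qubit CSS codes, the higher Nishimori identity survives the loss of commutativity, up to the boundary of Wigner positivity. The hierarchy keeps its direction within each sector and changes direction between them. In quantum doubles, non-Abelian charges and non-Abelian fluxes behave differently.

Our converse theorems concern exact identities. We proved an asymptotic violation only for the concatenated Steane code. We do not know whether the excess in (10) stays bounded away from zero for large surface codes on the self-dual line beyond the Potts point.

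Theorems 1 and 4 assume the identity on all codes or on all planar graphs. They do not exclude a symmetry that emerges at a critical point of one particular lattice. The classification for qudits, and for dyons of non-Abelian doubles, also remains open.

## Appendix A: Proof of the converse in Theorem 1

Assume that $\mu$ is matched on every CSS code.

### A.1 Codes without stabilizers

For $O=X_1X_2Z_1Z_2=-Y_1Y_2$, matching reads $(\mathbb En_y^2)^2=-t_y^2$. Hence $n_y=0$ almost surely. Put

$$M_{i,j}=\mathbb E\,n_x^in_z^j,\qquad\alpha_i=M_{i,0},\qquad\beta_j=M_{0,j}.$$

The operators $X_1$ and $Z_1$ give $\alpha_1=\alpha_2$ and $\beta_1=\beta_2$. We will prove that, for all even $i,j\ge2$,

$$\alpha_{i-1}=\alpha_i,\quad\beta_{j-1}=\beta_j,\quad M_{i-1,j}=M_{i,j-1}=M_{i,j},\quad M_{i-1,j-1}=0. \tag{18}$$

This suffices. Let $\nu$ be the symmetrization of $\mu$ under the two sign changes. By (18), $\mu$ and $(1+n_x+n_z)\nu$ have the same moments, and both have compact support, so they coincide. Positivity of $\mu$ gives $1+n_x+n_z\ge0$ for $\nu$-almost every point. The symmetry of $\nu$ then confines it to the square.

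### A.2 Codes with one stabilizer

We prove $\alpha_{i-1}=\alpha_i$; the argument for $\beta$ is the same. If $n_x\in\{0,\pm1\}$ almost surely, the claim follows from $\alpha_1=\alpha_2$. Assume instead that $0<|n_x|<1$ with positive probability.

Take $2\ell$ qubits with the single stabilizer $X^{\otimes2\ell}$, and let $O$ be the product of $X$ on the first $\ell$. Let $\epsilon$ and $\epsilon'$ be the products of $n_x$ over the two halves. Then $\mathcal Z_0=1+\epsilon\epsilon'$ and $\mathcal Z_O=\epsilon+\epsilon'$. Define

$$P=\mathcal Z_0^2-\mathcal Z_O^2=(1-\epsilon^2)(1-\epsilon'^2),\qquad d_r=\alpha_r^\ell-\alpha_{r+2}^\ell.$$

Matching gives $\mathbb E[P/\mathcal Z_0]=\mathbb E[\mathcal Z_0-\mathcal Z_O]=(1-\alpha_1^\ell)^2=d_0^2$. Also $0\le P/\mathcal Z_0\le1$, because $P\le(1-|\epsilon\epsilon'|)^2$. A geometric expansion with remainder therefore yields, for even $i\ge2$,

$$\Big|\sum_{r=1}^{i-1}(-1)^rd_r^2\Big|=\mathbb E\big[(\epsilon\epsilon')^iP/\mathcal Z_0\big]\le\alpha_i^{2\ell}.$$

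Suppose that $i\ge4$ is the least even index with $\alpha_{i-1}\ne\alpha_i$. Put $\kappa=\max(|\alpha_{i-1}|,\alpha_i)$, so that $0<\kappa<\alpha_{i-2}$. The terms with $r\le i-4$ cancel in pairs, and $|d_{i-1}|\le2\kappa^\ell$. Hence

$$\big|d_{i-2}^2-d_{i-3}^2\big|=\big|\alpha_{i-1}^\ell-\alpha_i^\ell\big|\,\big|2\alpha_{i-2}^\ell-\alpha_{i-1}^\ell-\alpha_i^\ell\big|\le5\kappa^{2\ell}.$$

As $\ell\to\infty$ through odd values, the middle expression is at least $(2-o(1))\kappa^\ell\alpha_{i-2}^\ell$. This is a contradiction.

### A.3 Codes with two stabilizers

If $n_xn_z=0$ almost surely, all mixed moments vanish and (18) is proved. Otherwise $M_{i,j}>0$ for even $i,j$, and

$$1=\alpha_0>\alpha_1=\alpha_2>\alpha_3=\alpha_4>\cdots>0,$$

with the same pattern for $\beta$.

Define two stabilizers $s_X,s_Z$ and a logical operator $O$ on six blocks of qubits:

| Number of qubits | $\ell$ | $\ell'$ | $r$ | $p$ | $q$ | $2$ |
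|---|---|---|---|---|---|---|
| $s_X$ | $X$ | $I$ | $X$ | $X$ | $X$ | $I$ |
| $s_Z$ | $I$ | $Z$ | $Z$ | $Z$ | $I$ | $Z$ |
| $O$ | $I$ | $I$ | $I$ | $Z$ | $Z$ | $X$ |

Here $\ell,\ell'\ge0$. We use either $(r,p,q)=(2h,0,2)$ with $h\ge1$, or $(r,p,q)=(1,1,1)$. In both cases the three operators commute.

Every product of two or three of them contains a Pauli $Y$ and drops out of (4). Let $\xi,\zeta,\omega$ be the monomials in $n_x,n_z$ associated with $s_X,s_Z,O$. Then

$$\mathcal Z_0=1+\xi+\zeta,\qquad\mathcal Z_O=\omega,\qquad\mathbb E\omega=\mathbb E\omega^2.$$

On two qubits shared by $s_X$ and $s_Z$, Cauchy–Schwarz gives $|n_xn_x'|+|n_zn_z'|\le1$. On the fifth block we have $|n_x|\le\sqrt{1-\omega^2}$, and on the sixth we have $|n_z|\le\sqrt{1-\omega^2}$. Thus $|\xi|+|\zeta|\le1-\omega^2/2$. The geometric series for $\omega^2/\mathcal Z_0$ is therefore absolutely bounded by $2$, and we may average it term by term. Matching becomes

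$$\sum_{(i,j)\ne(0,0)}(-1)^{i+j}\binom{i+j}{i}W_{i,j}\,\alpha_i^\ell\beta_j^{\ell'}=0,\qquad W_{i,j}=M_{i,j}^r\,M_{i,j+2}^p\,M_{i,2}^q\,M_{2,j}^2 .$$

As $\ell$ and $\ell'$ vary, these sums are the moments of a finite signed measure with atoms at $(\alpha_i,\beta_j)\in[0,1]^2$. The measure is zero, so each atom has total weight zero.

Now fix even $i,j\ge2$. The atom at $(\alpha_i,\beta_j)$ gives

$$c_0W_{i,j}+c_3W_{i-1,j-1}=c_1W_{i-1,j}+c_2W_{i,j-1}. \tag{19}$$

The coefficients are positive binomial coefficients, and $c_0=c_1+c_2$ by Pascal's rule.

*Absolute values.* Take $(r,p,q)=(2h,0,2)$. The atoms at $(\alpha_i,1)$ and $(1,\beta_j)$ give $M_{i-1,2}^2=M_{i,2}^2$ and $M_{2,j-1}^2=M_{2,j}^2$. Cancelling these positive factors in (19) leaves

$$c_0M_{i,j}^{2h}+c_3M_{i-1,j-1}^{2h}=c_1M_{i-1,j}^{2h}+c_2M_{i,j-1}^{2h}\qquad(h\ge1).$$

Geometric sequences with distinct nonzero ratios are linearly independent. The sequence $M_{i,j}^{2h}$ has coefficient at least $c_1+c_2$ on the left, so both sequences on the right must equal it. Hence

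$$|M_{i-1,j}|=|M_{i,j-1}|=M_{i,j},\qquad M_{i-1,j-1}=0.$$

*Signs.* Fix $i$ and write $M_{i-1,j}=\varsigma_jM_{i,j}$ for even $j\ge0$, with $\varsigma_j=\pm1$ and $\varsigma_0=1$. Take $(r,p,q)=(1,1,1)$. In (19), we now have $W_{i-1,j-1}=0$ and $|W_{i-1,j}|=|W_{i,j-1}|=W_{i,j}$. Both terms on the right must therefore be positive. This gives $\varsigma_j\varsigma_{j+2}\varsigma_2=1$, so $\varsigma_j=\varsigma_2^{\,j/2}$.

If $\varsigma_2=-1$, summing the exponential series gives

$$\mathbb E\big[n_x^{i-1}e^{-\lambda n_z^2}\big]=\mathbb E\big[n_x^ie^{\lambda n_z^2}\big]\qquad(\lambda>0).$$

As $\lambda\to\infty$, the left side stays bounded and the right side diverges. Thus all $\varsigma_j=1$. Exchanging $X$ and $Z$ gives $M_{i,j-1}=M_{i,j}$, which completes (18). ∎

## Appendix B: Proof of the obstruction in Theorem 4

### B.1 Admissible laws

A *network* is a connected oriented planar graph with marked terminals on its outer face. Its partition function is (16), with $k$ fixed to $\mathbf x$ at the terminals. Consider laws of positive semidefinite class functions with $n(1)=1$. A set of such laws is *admissible* if (17) holds on every network whose edges carry independent functions with laws from the set.

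If a protocol is flux matched, then $\{\mu\}$ is admissible. To see this, join a new vertex $o$ to the terminals. Replace each network edge by a path of three edges and measure only the middle one. Gauge transformations at the two new vertices fix $|\Psi_0\rangle$ and commute with all other inserted operators. They therefore allow us to replace each effect by its gauge average. The untouched edges of the paths contract in (16), which gives (17).

An admissible set remains admissible when we add any of the following laws.

- **Reversal:** the law of $n^*$, obtained by reversing an edge.
- **Parallel composition:** the law of the product $nn'$ of independent functions.
- **Series composition:** the law of $(n*n')/(n*n')(1)$, biased by $(n*n')(1)$. Here $*$ is convolution. The bias is correct because both integrands in (17) are homogeneous of degree one in each edge function. The mean of this law is the normalized convolution of the two means.
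- **Weak limits:** the integrands are bounded and continuous, since $|\mathcal Z_{\mathbf x}|\le\mathcal Z_{\mathbf 1}$.

A single edge shows that every law in an admissible set satisfies

$$\mathbb En(g)=\mathbb E|n(g)|^2. \tag{20}$$

We prove the following statement by induction on $|G|$. *If $\{\mu\}$ is admissible and $n$ is almost surely strictly positive definite, then $t(g):=\mathbb En(g)$ vanishes outside $Z(G)$.* By (20), this proves the theorem.

Write $g\sim h$ if $n(g)=n(h)$ almost surely. Conjugate elements are equivalent. We use two estimates, valid whenever $\theta>0$ and $t(g),t(h)\le\theta$.

**(a)** If $t(g)=\theta$ and $g\sim h$, then $\mathbb E\,n(g)n(h)^*=\theta$. Otherwise this mean has modulus less than $\theta$. Indeed, modulus $\theta$ forces $t(g)=t(h)=\theta$ and equality in Cauchy–Schwarz. The two variables are then proportional and have the same nonzero mean, so they are equal.

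**(b)** For $h'\ne1$, we have $\mathbb E|n(g)n(h)n(h')|<\theta$. This follows from $|n(h')|<1$ and Cauchy–Schwarz.

The claim is immediate if $t$ vanishes away from the identity. Otherwise put

$$T=\max_{g\ne1}t(g)\in(0,1),\qquad\mathcal T=\{g\ne1:t(g)=T\}.$$

### B.2 The dominant fluxes are central

Consider a star with one internal vertex and edges oriented outward. One terminal has value $1$ and is attached by $\ell$ parallel edges, whose functions have product $\epsilon$. Further terminals $x_1,\dots,x_r$, with $r\ge0$, are attached by single edges. Put

$$f(h)=\prod_{j=1}^rn_j(x_jh),\qquad e(h)=\prod_{j=1}^rn_j(h).$$

Then $\mathcal Z_{\mathbf x}=f(1)+\phi$ and $\mathcal Z_{\mathbf 1}=1+\delta$, where

$$\phi=\sum_{h\ne1}\epsilon(h)f(h),\qquad\delta=\sum_{h\ne1}\epsilon(h)e(h)\in\mathbb R .$$

When $1+\delta>0$,

$$\frac{|\mathcal Z_{\mathbf x}|^2}{\mathcal Z_{\mathbf 1}}=|f(1)|^2(1-\delta)+2\operatorname{Re}\big[f(1)^*\phi\big]+\frac{|\phi-f(1)\delta|^2}{1+\delta}.$$

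Replacing the last denominator by $1$ causes an error $O(\max_{h\ne1}|\epsilon(h)|^3)$, with a constant depending only on $|G|$. This is clear when the maximum is below $1/(2|G|)$. Otherwise it follows because the left side and its polynomial approximation are both bounded. By (b), the mean error is $o(T^\ell)$.

Insert this expansion into (17). The terms $|f(1)|^2$ and $f(1)$ cancel in mean by (20). Divide by $T^\ell$ and let $\ell\to\infty$. Estimate (a) gives

$$\begin{aligned}0={}&\sum_{h\in\mathcal T}\mathbb E\Big[f(1)^*f(h)+f(1)f(h)^*-|f(1)|^2e(h)-f(h)\Big]\\&+\sum_{\substack{h,h'\in\mathcal T\\ h\sim h'}}\mathbb E\Big[\big(f(h)-f(1)e(h)\big)\big(f(h')-f(1)e(h')\big)^*\Big].\end{aligned} \tag{21}$$

Expand (21) into monomials with coefficients $\pm1$. Each has mean $\prod_jP(x_j)$, for a function $P:G\to\mathbb C$ that does not depend on the list $x_1,\dots,x_r$. Distinct functions $P$ define distinct characters of the monoid of such lists, and these are linearly independent by the Dedekind–Artin lemma. Thus each $P$ occurs equally often with both signs.

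Call $P$ *small* if $|P(x)|<T$ for all $x\ne1$. There are three kinds of negative monomials.

1. The term $-f(h)$ has the same function $P(x)=t(xh)$ as $+|f(h)|^2$. We cancel these pairs.
2. The term $-f(h)f(1)^*e(h')^*$ has $P(h^{-1})=\mathbb E\,n(h)n(h')^*=T$. It is not small, and neither is its conjugate.
3. There are $|\mathcal T|$ terms $-|f(1)|^2e(h)$.

After the cancellation, at most $|\mathcal T|$ negative monomials are small. On the other hand, every positive term $|f(1)|^2e(h)e(h')^*$ is small by (b). Therefore

$$\#\{(h,h')\in\mathcal T^2:h\sim h'\}\le|\mathcal T|.$$

All equivalence classes in $\mathcal T$ are singletons. Since $\mathcal T$ is closed under conjugation, it lies in $Z(G)$.

### B.3 Passing to a quotient

The subgroup $A=\langle\mathcal T\rangle$ is central and nontrivial. For $s>0$, join $\lfloor sT^{-\ell}\rfloor$ bundles in series, each made of $\ell$ parallel edges. One bundle has mean $t^\ell=\delta_1+T^\ell(\mathbf 1_{\mathcal T}+o(1))$. As $\ell\to\infty$, the mean of the chain tends to the normalized convolution exponential of $s\mathbf 1_{\mathcal T}$. This function is positive on $A$ and zero elsewhere.

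By compactness, we may add a subsequential limit law $\mu_s$ to our admissible set. By (20), its functions are supported on $A$. As $s\to\infty$, its mean tends to $\mathbf 1_A$, because the continuous time random walk generated by $\mathcal T$ equidistributes on $A$. Since $|n|\le1$, the law $\mu_s$ tends to the point mass at $\mathbf 1_A$, which we may also add.

The series composition of $\mu$ with $\mathbf 1_A$ consists of class functions on $G/A$. They are strictly positive definite there, since their Fourier coefficients are positive multiples of those of $n$. Their partition functions for $G$ and for $G/A$ differ by a constant factor, so the law is admissible for $G/A$. By induction, $t*\mathbf 1_A$ vanishes outside the preimage of $Z(G/A)$. Since $0\le t\le t*\mathbf 1_A$, so does $t$.

Suppose now that $t(g)>0$ for a noncentral $g$. Its conjugacy class then lies in $gA$. Multiplying $g$ by an element of $A$, we may assume that $g$ maximizes $t$ on $gA$. It is still noncentral, so it is conjugate to $gc$ for some $c\in A\setminus\{1\}$.

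### B.4 The remaining fluxes

Let $\eta=n_1n_2^*$, with $n_1,n_2$ independent of law $\mu_1$. This function is supported on $A$, and

$$\mathbb E\,\eta(z)\eta(z')^*=\big|\mathbb E\,n_1(z)n_1(z')^*\big|^2\ge0 .$$

The inequality is strict for $(z,z')=(1,c)$.

Take a star with two terminals. The terminal $1$ is attached by an edge carrying $\eta$. The terminal $g$ is attached by $\ell$ parallel edges of law $\mu$, with product $\epsilon$. Then

$$\mathcal Z_{\mathbf x}=\sum_{z\in A}\eta(z)\epsilon(gz),\qquad\mathcal Z_{\mathbf 1}=1+\delta,\qquad\delta=\sum_{z\in A\setminus\{1\}}\eta(z)\epsilon(z).$$

We have $|\mathcal Z_{\mathbf x}|^2/\mathcal Z_{\mathbf 1}\ge|\mathcal Z_{\mathbf x}|^2(1-\delta)$. By (b) with $\theta=t(g)$, we also have $\mathbb E\big[|\mathcal Z_{\mathbf x}|^2|\delta|\big]=o(t(g)^\ell)$. The diagonal terms of $\mathbb E|\mathcal Z_{\mathbf x}|^2$ sum to $\mathbb E\mathcal Z_{\mathbf x}$ by (20). Thus (17) implies

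$$\sum_{z\ne z'}\mathbb E\big[\eta(z)\eta(z')^*\big]\,\Big(\mathbb E\,n(gz)n(gz')^*\Big)^\ell\le o\big(t(g)^\ell\big).$$

Divide by $t(g)^\ell$. By (a), each term has a nonnegative limit. The term $(z,z')=(1,c)$ has a positive limit, because $g\sim gc$. This contradiction completes the induction. ∎
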